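# GLOBAL CONVERGENCE OF TCLUST WHEN TOO MANY CLUSTERS ARE FITTED

Claude

*Autonomous unpublished manuscript*

We study the local maxima of the TCLUST criterion, and the convergence of its algorithm, when the number of fitted clusters exceeds the number of groups. For a normal distribution without trimming, every local maximum is global if and only if the covariance matrix obeys the eigenvalues-ratio restriction. For well-separated normal groups with outliers, trimmed at nearly the right level, we deduce that one random start and arbitrarily small perturbations lead to the global maximum.

For spherical groups with a common variance in large dimension, no perturbation is needed and overtrimming is allowed. With high probability, the ordinary concentration steps empty exactly the superfluous clusters and approach the global maximum. The number of steps does not depend on the sample size.

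**1. Introduction.** Users of a clustering algorithm seldom know how many groups are present, and they seldom know whether the algorithm has found the partition it was looking for. The usual remedy is to repeat the computation for many values of $k$ and from many random starts. With $k$-means, for instance, a generous value of $k$ does not settle the matter. The optimum then uses every available center, and local optima that cut a group into pieces exist even for the correct $k$ (see Qian, Zhang and Chen [17]).

The TCLUST method of García-Escudero, Gordaliza, Matrán and Mayo-Iscar [10] suggests a different possibility. It maximizes a trimmed classification likelihood with cluster weights, under a bound $c$ on the ratio of the eigenvalues of the scatter matrices. Its authors noticed that some optimal weights may vanish, and proposed in their Remark 3 to exploit this for choosing $k$. The idea was developed in [11] and [12], and the same effect underlies the cross-entropy clustering of Tabor and Spurek [18].

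However, as stressed in [10], the exact maximum is out of reach and the algorithm matters as much as the criterion. What the user obtains is the output of a trimmed classification EM algorithm (Celeux and Govaert [2]). It is not clear that its local steps can reunite a group once it has been divided, since the two halves of a normal distribution already form a fixed point. In this paper we ask whether the *algorithm* removes the superfluous clusters.

The closest results concern the mixture likelihood, with known spherical covariances and no outliers. With the correct number of components, randomly started EM can fail with high probability (Jin et al. [13]). Dasgupta and Schulman [7] start with too many centers and prune them explicitly. Chen et al. [3] describe the local optima for equal weights, and show that none is spurious when the data are normal. Zhou et al. [19] prove global convergence of overparameterized gradient EM, with polynomial bounds. These arguments rely on the smooth mixture likelihood or on pruning, and they do not apply to crisp assignments with estimated weights. We know of no earlier global convergence theorem in that setting.

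Section 2 deals with local maxima. Its main tool is a random deformation of the parameters that respects the eigenvalues-ratio restriction and increases the criterion on average. The deformation is an instance of Eldan's stochastic localization [8]. Section 3 states two convergence theorems for a single random start. Section 4 gives an example and discusses the limits of the results. The longer proofs are collected in the Appendix.

**2. Local maxima and eigenvalues-ratio restrictions.** We speak of *groups* in the data and of fitted *clusters*. Let $f(\cdot;\mu,\Sigma)$ be the normal density on $\mathbb R^p$, and let $\theta=(\pi_j,\mu_j,\Sigma_j)_{j\le k}$, with $\pi_j\ge0$ and $\sum_j\pi_j=1$. Given $c\ge1$, the parameter set $\Theta_c$ is defined by the following condition.

**(ER)** All the eigenvalues of $\Sigma_1,\dots,\Sigma_k$ lie in an interval $[m,cm]$ with $m>0$.

Put $D_j=\pi_jf(\cdot;\mu_j,\Sigma_j)$ and $D=\max_jD_j$. The criterion of [10] at trimming level $\alpha$ is
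$$
\begin{aligned}
L(\theta,P)&=\sup\Big\{\int z\log D\,dP:\ 0\le z\le1,\ \int z\,dP=1-\alpha\Big\}\\
&=\inf_{r\in\mathbb R}\Big\{(1-\alpha)r+\int(\log D-r)_+\,dP\Big\}.
\end{aligned}\tag{2.1}
$$
Condition (ER) is preserved by inversion and by convex combinations. Thus, if $(\Sigma_j)$ and $(\tilde\Sigma_j)$ satisfy it, so do the matrices
$$
\big((1-t)\Sigma_j^{-1}+t\tilde\Sigma_j^{-1}\big)^{-1},\qquad 0\le t\le1. \tag{2.2}
$$

THEOREM 1 (One group). *Let $P=N(\nu,\Gamma)$, $\alpha=0$ and $k\ge2$. Every local maximum of $L(\cdot,P)$ on $\Theta_c$ is global if and only if $\lambda_{\max}(\Gamma)\le c\lambda_{\min}(\Gamma)$. In that case, every local maximum has a single nonzero weight, and the corresponding cluster is $N(\nu,\Gamma)$.*

PROOF. Take $\nu=0$, $\varphi=f(\cdot;0,\Gamma)$ and $X\sim P$. Assume first that $\Gamma$ satisfies the bound. Given $\theta$, put $u=\log(D/\varphi)$ and $S=\sum_jD_j/\varphi$. For $0\le t<1$ and $y\in\mathbb R^p$, define
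$$
D_j^{t,y}(x)=\frac{\varphi(x)}{Z(t,y)}\,\frac{D_j}{\varphi}\big(y+\sqrt{1-t}\,x\big),\qquad Z(t,y)=ES\big(y+\sqrt{1-t}\,X\big). \tag{2.3}
$$
These are weighted normal densities with total weight one and inverse scatter matrices $(1-t)\Sigma_j^{-1}+t\Gamma^{-1}$. By (2.2) they define a point $\theta^{t,y}\in\Theta_c$, continuous in $(t,y)$, with $\theta^{0,0}=\theta$. Moreover,
$$
L(\theta^{t,y},P)=E\log\varphi(X)+Eu\big(y+\sqrt{1-t}\,X\big)-\log Z(t,y). \tag{2.4}
$$

Let $Y$ be a Brownian motion with $Y_1\sim N(0,\Gamma)$. At $y=Y_t$, the second term in (2.4) is the martingale $E[u(Y_1)\mid Y_t]$. Likewise, $Z(t,Y_t)=E[S(Y_1)\mid Y_t]$ is a martingale with mean one. Fix $\delta\in(0,1)$ and let $\tau$ be the minimum of $\delta$ and the first time at which $\|Y_t\|=\delta$. Optional stopping and Jensen's inequality give
$$
EL(\theta^{\tau,Y_\tau},P)-L(\theta,P)=-E\log Z(\tau,Y_\tau)\ge0. \tag{2.5}
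$$

If $\theta$ is a local maximum and $\delta$ is small, equality holds, so $Z(\tau,Y_\tau)=1$ almost surely. On $\{\tau=\delta\}$, the variable $Y_\delta$ has a positive density near $0$. Since $Z(\delta,\cdot)$ is analytic, it is identically one. Completeness of the normal location family gives $S\equiv1$. Distinct normal densities are linearly independent, so every cluster of positive weight is $N(0,\Gamma)$. Then $L(\theta,P)=E\log\varphi(X)+\log\max_j\pi_j$, and local maximality forces $\max_j\pi_j=1$. This value is the global maximum because $D\le\sum_jD_j$ and Kullback–Leibler divergences are nonnegative.

Now assume that $\Gamma$ violates the bound. Let $N(0,\Sigma)$ be the best single normal under (ER), which exists by Proposition 2 of [10]. Let $\theta^*$ consist of $k$ copies of it with weights $(1,0,\dots,0)$. We have $\log D\le\log D_1+\sum_{j\ge2}(D_j/D_1)^2$. Hence, for $\theta$ near $\theta^*$,
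$$
L(\theta,P)\le L(\theta^*,P)+\log\pi_1+O\big((1-\pi_1)^2\big)\le L(\theta^*,P),
$$
and $\theta^*$ is a local maximum.

Optimality of the scale of $\Sigma$ gives $\operatorname{tr}(\Sigma^{-1}\Gamma)=p$, while $\Sigma\ne\Gamma$. In suitable linear coordinates, therefore, $\Sigma=I$ and $\operatorname{Var}X_1>1$. Move $\mu_2$ to $(s,0,\dots,0)$ and take $\pi_1+\pi_2=1$ with $\pi_2/\pi_1=e^{1-s^2/2}$. Then $\log(D_2/D_1)\ge1$ on $\{x_1\ge s\}$. The criterion increases by at least $P(X_1\ge s)-e^{1-s^2/2}$, which is positive for large $s$. $\square$

We turn to several groups with outliers. Fix $g\le k$, weights $w_1,\dots,w_g>0$ with sum $W\le1$, and matrices $\Gamma_1,\dots,\Gamma_g$ that jointly satisfy (ER). The proportion of outliers is $w_0=1-W$. For $\varepsilon>0$ we consider the following condition.

**(SG$_\varepsilon$) Separated groups:** $P=H+\sum_{i=1}^g\tilde w_iQ_i(\cdot-\nu_i)$, where:

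- $|\tilde w_i-w_i|\le\varepsilon$, and the probability $Q_i$ is within $\varepsilon$ of $N(0,\Gamma_i)$ in the $L_2$-Wasserstein distance;
- $\|\nu_i-\nu_l\|\ge1/\varepsilon$ for $i\ne l$;
- $H$ is a nonnegative measure giving mass at most $\varepsilon$ to every ball of radius one.

The measure $H$ covers scattered outliers in any proportion $w_0$, together with a small amount of arbitrary contamination. The condition applies to data sets as well as to populations. Indeed, if $P$ satisfies (SG$_\varepsilon$), then almost surely its empirical measures satisfy (SG$_{2\varepsilon}$) for all large $n$. This follows from Wasserstein convergence of empirical measures and the Glivenko–Cantelli theorem for balls. A parameter is called *true* if its clusters of positive weight are $(w_i/W,\nu_i,\Gamma_i)$, $i\le g$, in some order.

A sample criterion can have local maxima caused by single observations, so we fix the size of the neighborhoods. Let
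$$
d(\theta,\theta')=\sum_j\int|D_j(x;\theta)-D_j(x;\theta')|\,dx.
$$
We call $\theta$ a *$\delta$-local maximum* if $L(\theta',P)\le L(\theta,P)$ for all $\theta'\in\Theta_c$ with $d(\theta,\theta')\le\delta$.

THEOREM 2 (Several groups). *Fix $p,k,c,(w_i),(\Gamma_i)$ and numbers $\delta,M>0$. There is $\varepsilon>0$ with the following property. If $P$ satisfies* (SG$_\varepsilon$) *and*
$$
H(\mathbb R^p)\le\alpha\le w_0+\varepsilon, \tag{2.6}
$$
*then every $\delta$-local maximum with $L(\theta,P)\ge-M$ is a global maximum and lies within $\delta$ of a true parameter.*

REMARK 1. Condition (2.6) says that the trimming level is close to the proportion of outliers, as in the spurious-outlier model behind [10]. The arbitrary bound $-M$ discards fits that miss a group or stretch over two groups. It holds for starts that place a center in each group (see the proof of Theorem 3), and every ascent method preserves it.

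**3. Convergence of the TCLUST algorithm.** A *concentration step* keeps the mass $1-\alpha$ with the largest values of $D$. It assigns each retained point to the largest $D_j$, with ties going to the lowest index. It then maximizes the likelihood of this partition over $\Theta_c$. We use the exact maximization of Fritz, García-Escudero and Mayo-Iscar [9], so a step never decreases $L$. For $c=1$ the new weights and centers are the proportions and means of the cells, and $\Sigma_j=\sigma^2I$ with $\sigma^2$ the pooled variance. A cluster with an empty cell receives weight zero, and later concentration steps leave it empty.

A *random start* draws $k$ centers independently from $P$, draws independent weights uniformly on the simplex, and takes $\Sigma_j=\sigma_0^2I$ for a fixed $\sigma_0>0$. We write
$$
b_k=\sum_{i=1}^g(1-w_i)^k .
$$
Note that $b_k\le\eta$ once $k\ge\log(g/\eta)/\min_{i\ge1}w_i$. For $k=g$, by contrast, the chance of placing a center in each group is about $g!\prod_{i\ge1} w_i$, which is exponentially small in $g$.

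For general $c$ we add a small perturbation. Fix $\delta\in(0,1)$ and a law whose support is the set $\mathcal K$ of points of $\Theta_c$ with $\|\mu_j\|\le1$ and all eigenvalues in $[1/2,2c]$. After each concentration step, draw $\tilde\theta$ from this law. With $m$ the least eigenvalue in $\theta$, form the proposal $\theta\oplus\tilde\theta$ whose weights, centers and inverse scatter matrices are
$$
(1-\delta)\pi_j+\delta\tilde\pi_j,\qquad \mu_j+\delta\sqrt m\,\tilde\mu_j,\qquad (1-\delta)\Sigma_j^{-1}+\delta(m\tilde\Sigma_j)^{-1}.
$$
Accept the proposal only if it increases $L$.

THEOREM 3 (Heterogeneous groups). *Fix $p,k,c,(w_i),(\Gamma_i),\sigma_0$, the perturbation scheme and $\eta>0$. There are $\varepsilon>0$ and $t_0$ such that the following holds under* (SG$_\varepsilon$) *and* (2.6). *With probability at least $1-b_k-\eta$, all the iterates $\theta^t$, $t\ge t_0$, of the perturbed algorithm from one random start lie within $\eta$ of a true parameter and satisfy $L(\theta^t,P)\ge\sup_{\Theta_c}L(\cdot,P)-\eta$.*

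The next theorem concerns the algorithm without any modification. The trimming level need not be close to $w_0$; it must only be too small to remove a whole group along with the outliers.

THEOREM 4 (The algorithm finds the number of groups). *Let $c=1$ and $\Gamma_i=I$. Fix $k,(w_i),\sigma_0$, a number $\eta>0$ and a level $\alpha$ with*
$$
w_0<\alpha<w_0+\min_{i\ge1}w_i .
$$
*There is $p_0$ such that, for every $p\ge p_0$ and $\delta>0$, there are $\varepsilon>0$ and $t_0$ with the following property. Let $P$ satisfy* (SG$_\varepsilon$), *and apply concentration steps to one random start. With probability at least $1-b_k-\eta$, for all $t\ge t_0$:*

(i) *$\theta^t$ has exactly $g$ nonzero weights;*

(ii) *each $\nu_i$ is within $\delta$ of one of the corresponding centers;*

(iii) *$L(\theta^t,P)\ge\sup_{\Theta_1}L(\cdot,P)-\delta$.*

REMARK 2. By scaling, $I$ may be replaced by any common multiple of it, unknown to the algorithm. Since $t_0$ does not depend on $P$, the number of steps is bounded uniformly over all large sample sizes.

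The proof of Theorem 4 has three parts. A division of a group into two or more large cells is unstable, because sliding the cuts across the group improves the fit. Small cells cannot survive at a fixed point beside a dominant one. Finally, a random start avoids the unstable fixed points.

**4. An example and some limitations.** Trimming can itself create spurious maxima. Take $P=N(0,1)$, $k=2$, $c=1$ and any $\alpha\in(0,1)$. Let $[-e,e]$ have mass $1-\alpha$. Let $q$, $\mu$ and $\sigma^2$ be the mass, mean and variance of $[0,e]$. As $\mu<e/2$, the cells $[-e,0]$ and $[0,e]$ form a fixed point. With $\varphi$ the standard normal density and $h=\varphi(e)/q$, we have $\varphi(0)/q=\mu+h$ and $\sigma^2=1-\mu^2-he$.

We use the representation $G-A$ of the criterion from Section A.2. The Hessian formula (A.2) also holds here, because the boundary points are distinct. On perturbations that are even under reflection, $\nabla^2G=0$ and $\nabla^2A>0$. On the odd perturbations $\pm(a+b(|x|-\mu))$,
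$$
\frac{\nabla^2A-\nabla^2G}{2q}=(\mu a+\sigma^2b)^2+he\Big(1-\frac{\sigma^2}{\mu(e-\mu)}\Big)a^2 .
$$
This form is positive definite, since a density on $[0,e]$ has $\sigma^2<\mu(e-\mu)$. The split is therefore a strict local maximum, and it attracts the concentration steps.

It is not a global maximum. A single cluster on $[-e,e]$ is better exactly when $3\sigma^2>\mu^2$. This inequality holds for every strictly decreasing density on $[0,e]$, as one sees by writing it as a mixture of uniform densities. Thus Theorem 2 is false for local maxima in the ordinary sense, and some condition on $p$ is needed in Theorem 4.

Our constants $\varepsilon$, $t_0$ and $p_0$ come from limiting arguments and are not explicit. Also, for $c>1$ we have proved convergence only with perturbations and under (2.6). Whether the unperturbed steps suffice in that case remains open.

## APPENDIX: PROOFS OF THEOREMS 2–4

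**A.1. Infinitely separated groups.** We let the separation tend to infinity, as Coretto and Hennig [6] do for global maximizers of mixture likelihoods. Let
$$
P_\infty=\sum_{i=1}^gw_i\,\delta_i\otimes N(0,\Gamma_i)\quad\text{on }\{1,\dots,g\}\times\mathbb R^p.
$$
A *configuration* is a point $\theta\in\Theta_c$ together with labels $i(j)\in\{0,\dots,g\}$. The label $0$ marks clusters that have zero weight or are attached to no group. Put $D(i,x)=\max\{D_j(x):i(j)=i\}$, with $\max\emptyset=0$, and define $L_\infty(\theta)$ by (2.1) with $P_\infty$ in place of $P$.

Throughout, $P_N$ satisfies (SG$_{\varepsilon_N}$) with $\varepsilon_N\to0$, and $H_N(\mathbb R^p)\le\alpha_N\to\alpha$, where $w_0\le\alpha<w_0+\min_{i\ge1}w_i$. We write $\theta_N\to\theta$ if the weights and scatter matrices converge and, for each $j$ with $\pi_j>0$,
$$
\mu_j^N-\nu^N_{i(j)}\to\mu_j\ \text{ if } i(j)\ge1,\qquad \min_i\|\mu_j^N-\nu_i^N\|\to\infty\ \text{ if } i(j)=0 .
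$$

LEMMA A.1. (i) *If $L(\theta_N,P_N)$ is bounded below, then $(\theta_N)$ has a convergent subsequence.*

(ii) *If $\theta_N\to\theta$, then $L(\theta_N,P_N)\to L_\infty(\theta)$. The limit is finite exactly when every group has a cluster.*

(iii) *$L_\infty$ attains its maximum, and $\sup L(\cdot,P_N)\to\max L_\infty$.*

PROOF. (i) We argue as in Lemma A.1 of [10]. There is $a>0$ such that, for large $N$, every ball of radius $a$ has $P_N$-mass at most $(1-\alpha_N)/(2k)$. If $m$ is the least eigenvalue in $\theta_N$, then
$$
L(\theta_N,P_N)\le(1-\alpha_N)\Big(-\frac p2\log(2\pi m)-\frac{a^2}{4cm}\Big).
$$
So $m$ stays away from $0$ and $\infty$, and a subsequence can be extracted.

(ii) The functions $D_N=D(\cdot;\theta_N)$ are uniformly bounded, and $D_N(\nu_i^N+\cdot)\to D(i,\cdot)$ locally uniformly. The set $\{\log D_N>r\}$ lies in $k$ balls of bounded radius, so its $H_N$-mass tends to zero. The integral in the second line of (2.1) therefore converges for each $r$, and $\limsup L(\theta_N,P_N)\le L_\infty(\theta)$.

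If some group has no cluster, then $P_\infty(D>0)<1-\alpha$ and $L_\infty(\theta)=-\infty$. Otherwise $|\log D_N(\nu_i^N+x)|\le C(1+\|x\|^2)$. Under optimal couplings $(X_N,X)$ of $Q_i^N$ and $N(0,\Gamma_i)$, we get $\log D_N(\nu_i^N+X_N)\to\log D(i,X)$ in $L_1$. Hence the first line of (2.1), computed for $P_N-H_N$, tends to $L_\infty(\theta)$. That quantity is a lower bound for $L(\theta_N,P_N)$.

(iii) Every configuration is the limit of some sequence. Apply (i) and (ii) to near maximizers. $\square$

A configuration is *true* if it consists of one cluster $(w_i/W,0,\Gamma_i)$ for each group, all other weights being zero.

LEMMA A.2. *Let $\alpha=w_0$ and put $\Gamma_0=\Gamma_1$. True configurations maximize $L_\infty$. If $\theta$ is not true and $L_\infty(\theta)>-\infty$, there are configurations $\theta'$ arbitrarily close to $\theta$ with $L_\infty(\theta')>L_\infty(\theta)$. They can be chosen with the same labels, the same zero weights, the same centers for label $0$, and inverse scatter matrices $(1-t)\Sigma_j^{-1}+t\Gamma_{i(j)}^{-1}$ with $t\ge0$ arbitrarily small.*

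PROOF. Let $\varphi_i=f(\cdot;0,\Gamma_i)$, let $X_i$ have density $\varphi_i$, and let $\omega_i$ be the total weight with label $i$. Then
$$
L_\infty(\theta)=\sum_{i\ge1}w_iE\log D(i,X_i)\le\sum_{i\ge1}w_i\big(\log\omega_i+E\log\varphi_i(X_i)\big).
$$
This proves the first assertion.

For the second, apply (2.3) in every group, with a common $t$, separate vectors $y_i$, and $S_i=\sum_{i(j)=i}D_j/(\omega_i\varphi_i)$. Each $\omega_i$ is preserved. For label $0$, change only the scatter matrices, as in the statement. By (2.2) we remain in $\Theta_c$.

Take independent Brownian motions $Y^i$ with $Y_1^i\sim N(0,\Gamma_i)$. Stop them together, at time $\delta$ or when one of them reaches norm $\delta$. As in (2.5), the mean gain is $-\sum_iw_iE\log Z_i(\tau,Y^i_\tau)$. By the proof of Theorem 1, it is positive unless every cluster with label $i\ge1$ is $N(0,\Gamma_i)$.

In that remaining case, $L_\infty$ equals a constant plus $\sum_iw_i\log\pi_{j_i}$, where $j_i$ is a heaviest cluster of group $i$. By concavity, moving the weights toward $\pi_{j_i}=w_i/W$ strictly increases this sum. $\square$

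PROOF OF THEOREM 2. Suppose that there are counterexamples $(P_N,\alpha_N,\theta_N)$ with $\varepsilon_N\to0$. Then $\alpha_N\to w_0$, and along a subsequence $\theta_N\to\theta$ with $L_\infty(\theta)\ge-M$.

If $\theta$ is not true, take $\theta'$ from Lemma A.2. Give $\theta_N'$ the weights and scatter matrices of $\theta'$. Give it the centers $\nu^N_{i(j)}+\mu_j'$ if $i(j)\ge1$, and $\mu_j^N$ otherwise. If $\theta'$ is close enough to $\theta$, then $d(\theta_N,\theta_N')\le\delta$ for large $N$. But $L(\theta_N',P_N)>L(\theta_N,P_N)$ for large $N$ by Lemma A.1, a contradiction. So $\theta$ is true, and the distance from $\theta_N$ to a true parameter tends to zero.

It follows that $\theta_N$ must fail to be a global maximum, so some $\hat\theta_N$ has a larger value. A subsequence of $(\hat\theta_N)$ converges to a maximizer of $L_\infty$, which is true by Lemma A.2. After reordering the clusters, $d(\theta_N,\hat\theta_N)\to0$. This contradicts $\delta$-local maximality. $\square$

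PROOF OF THEOREM 3. Choose $K$ large and $\varepsilon$ small. With probability at least $1-b_k-\eta/2$, each $\nu_i$ has a starting center within distance $K$ whose weight is at least $1/K$. Then $\log D(\nu_i+x)\ge-C(1+\|x\|^2)$. Retaining mass from $P-H$ only, we obtain $L(\theta^0,P)\ge-M$ for a fixed $M$.

By Lemmas A.1 and A.2, there is $\eta'\in(0,\eta]$ such that, for small $\varepsilon$, every $\theta$ with $L(\theta,P)\ge\sup L-\eta'$ is within $\eta$ of a true parameter. We claim that there are $a,\varepsilon>0$ such that, whenever $-M\le L(\theta,P)\le\sup L-\eta'$, the proposal gains at least $a$ with probability at least $a$. Since $\sup L$ is bounded and $L$ never decreases, the theorem follows from the claim.

If the claim fails, take counterexamples $\theta_N$ with $a=\varepsilon=1/N$. A subsequence converges to a configuration $\theta$ that is not true. A sufficiently close $\theta'$ from Lemma A.2 has the form $\theta\oplus\tilde\theta$ with $\tilde\theta\in\mathcal K$. Indeed, take $\tilde\pi=\pi+(\pi'-\pi)/\delta$, $\tilde\mu_j=(\mu_j'-\mu_j)/(\delta\sqrt m)$ and
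$$
(m\tilde\Sigma_j)^{-1}=(1-t/\delta)\Sigma_j^{-1}+(t/\delta)\Gamma_{i(j)}^{-1}.
$$
For every sequence $\tilde\theta_N\to\tilde\theta$ in $\mathcal K$, we have $\theta_N\oplus\tilde\theta_N\to\theta'$. By Lemma A.1(ii), for large $N$ the gain exceeds a positive constant on a fixed neighborhood of $\tilde\theta$. That neighborhood has positive probability, a contradiction. $\square$

**A.2. The limit iteration.** From now on the assumptions of Theorem 4 are in force and $p$ is large. Put $\kappa=1-\alpha$. Let $\gamma$ be the standard normal law, $\varphi$ its density, and $\chi_d$ the chi-square distribution function with $d$ degrees of freedom. Constants in $O(\cdot)$ depend only on $k,(w_i),\alpha$ and $\sigma_0$. Let $T$ be the concentration step for $P_\infty$. Every group retains a mass of at least $w_i-(\alpha-w_0)>0$.

Let $S$ be a set of clusters with labels $\ge1$, containing at least one for each group. Let $\mathcal E_S$ be the set of tuples $\ell=(\ell_j)_{j\in S}$ of functions
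$$
\ell_j(x)=a_j+\beta\mu_j'x-\beta\|x\|^2/2,\qquad \beta=\sigma^{-2}>0 .
$$
It is an open half-space in a finite-dimensional vector space. A configuration is represented by $\ell_j=\log(\kappa D_j)$, clusters with label $0$ being omitted. Functions $\ell_j$ and $\ell_l$ are compared only when their labels agree.

There is a unique threshold $r=r(\ell)$ with $P_\infty(\max_j\ell_j>r)=\kappa$, and it is continuous in $\ell$. The set $\{\ell_j>r\}$ is the possibly empty ball
$$
B_j=\{\|x-\mu_j\|^2<s_j\},\qquad s_j=\rho+2\sigma^2\log\pi_j, \tag{A.1}
$$
where $\rho$ does not depend on $j$. The cell $R_j=B_j\cap\{\ell_j>\ell_l\text{ for }l\ne j\}$ is convex. It is nonempty exactly when the continuous function
$$
h_j(\ell)=\max_x\big[\ell_j(x)-\max\{r,\ \ell_l(x):l\ne j\}\big]
$$
is positive.

We call $\ell$ *regular* if every $h_j$ is positive, and *generic* if none is zero. Near a generic point, the clusters with $h_j<0$ can be deleted without affecting $T$, and the remaining tuple is regular. If $h_j=0$, lowering $a_j$ leaves $r$ unchanged and makes $h_j$ negative. By Fubini's theorem, the nongeneric points form a Lebesgue null set.

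Define the convex functions
$$
G(\ell)=\min_r\Big\{\kappa r+\int(\max_j\ell_j-r)_+\,dP_\infty\Big\},\qquad A(\ell)=\sum_j\int e^{\ell_j}dx,
$$
and let $\Psi=G-A$. Write $\mathbf 1$ for the tuple of functions equal to one. The maximum of $\Psi(\ell+s\mathbf1)$ over $s$ is attained when $A=\kappa$, and there $\Psi=L_\infty+\kappa\log\kappa-\kappa$. So maximizing $L_\infty$ amounts to maximizing $\Psi$. Note that $\nabla^2A(\xi,\xi)=\sum_j\int\xi_j^2e^{\ell_j}dx$ is positive definite.

Let $F_{jl}$ be the face shared by $R_j$ and $R_l$, and let $F_j$ be the spherical part of $\partial R_j$.

LEMMA A.3. *On the set of regular points, $G$ is $C^2$, $T$ is $C^1$ and $\nabla A(T\ell)=\nabla G(\ell)$. Moreover,*
$$
\nabla^2G(\xi,\xi)=\sum_{j<l}\int_{F_{jl}}\frac{(\xi_j-\xi_l)^2}{\|\nabla(\ell_j-\ell_l)\|}+\min_s\sum_j\int_{F_j}\frac{(\xi_j-s)^2}{\|\nabla\ell_j\|}, \tag{A.2}
$$
*where the integrals are against $w_{i(j)}\varphi$ times surface measure. The kernel of $\nabla^2G(\ell)$ is spanned by $\mathbf1$ and $\ell$.*

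PROOF. A cell is bounded by a sphere and by hyperplanes $\{\ell_j=\ell_l\}$. Two of these hyperplanes cannot coincide. If they did, one of the three functions involved would be a convex combination of the other two, and its cell would be empty. So the surfaces bounding a cell meet pairwise in sets of zero area. Also, the polyhedron $\{\ell_j>\ell_l,\ l\ne j\}$ is defined by fewer than $p$ inequalities, so it contains a line through each of its points. Hence $F_j$ contains an open piece of the sphere.

For fixed $r$, the derivative of the integral in $G$ in direction $\xi$ is $\sum_j\int_{R_j}\xi_j\,dP_\infty$. Differentiating over the moving cells, as in Pollard [16], gives (A.2) with $s=0$. The face integrals are continuous by dominated convergence. The second derivative in $r$ is positive because $F_j$ has positive area. By the implicit function theorem $r(\ell)$ is $C^1$, and eliminating $r$ produces the minimum over $s$.

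The step $T$ matches the mass and mean of each cell and the total second moment. This is the identity $\nabla A(T\ell)=\nabla G(\ell)$.

If $\xi$ is in the kernel, then $\xi_j=s$ on $F_j$ for all $j$. Subtract from $\xi-s\mathbf1$ the multiple of $\ell-r\mathbf1$ that cancels the common quadratic term. The remaining affine functions vanish on open pieces of spheres, so they are zero. Conversely, (A.2) vanishes at $\mathbf1$ and at $\ell$. $\square$

We need two facts about a set $R$ with $\gamma(R)=q>0$ and $\gamma$-mean $\mu$. By Jensen's inequality,
$$
\gamma(R-\mu)=\int_Re^{\mu'x-\|\mu\|^2/2}\,d\gamma\ge q\,e^{\|\mu\|^2/2}. \tag{A.3}
$$
If $R$ lies on one side of a hyperplane, then $\mu$ is at distance at least $q/2$ from it, because a slab of width $q$ has mass less than $q/2$.

LEMMA A.4. *Let $\ell$ be the result of a step from a generic point, and put $q_j=\kappa\pi_j/w_{i(j)}$. Then*
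$$
\|\mu_j\|^2\le2\log(1/q_j),\qquad \sigma^2=1+O(p^{-1/2}),\qquad \rho\le p+O(\sqrt p).
$$
*Moreover, $\|\mu_j-\mu_l\|\ge q_j/2$ for distinct clusters of one group.*

PROOF. The assertions on the centers follow from the two facts above. In particular $\sum_j\pi_j\|\mu_j\|^2=O(1)$, so
$$
\kappa p\sigma^2=\kappa p+\int_{\rm retained}(\|x\|^2-p)\,dP_\infty+O(1). \tag{A.4}
$$
The integral is $O(\sqrt p)$ by the Cauchy–Schwarz inequality.

Each group has a cluster whose weight is bounded below. For that cluster, $\|\mu_j\|=O(1)$ and $s_j=\rho+O(1)$, and the ball $B_j$ is retained. If $(\rho-p)/\sqrt p$ exceeded a large constant, Chebyshev's inequality would give these balls a total mass greater than $\kappa$, because $\kappa<W$. $\square$

The *limit start* has independent labels with probabilities $w_0,\dots,w_g$, standard normal centers, uniform weights and variance $\sigma_0^2$. Let $\Omega$ be the event that every group receives a cluster and that $|\|\mu_j\|^2-p|\le p^{3/4}$ and $|\log\pi_j|\le p^{3/4}$ for all $j$. For large $p$,
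$$
\Pr(\Omega)\ge1-b_k-\eta/2 .
$$
On $\Omega$, let $\ell^t$ be the iterates under $T$. The maps $\ell\mapsto\lambda\ell+s\mathbf1$, $\lambda>0$, change neither the cells nor $T\ell$. We call a set *invariant* if these maps preserve it.

LEMMA A.5. *For every $t$, every $S$ and every invariant null set $\mathcal N\subset\mathcal E_S$, we have $\Pr(\Omega,\ \ell^t\in\mathcal N)=0$. In particular, almost surely on $\Omega$ all the iterates are generic.*

PROOF. The centers and the weight ratios at $\beta=\sigma_0^{-2}$ are coordinates for $\mathcal E_S$ modulo these maps. Given the labels, they have a density under the limit start. This settles $t=0$.

For the induction step we may assume that $\ell=\ell^t$ is generic, since the nongeneric set is invariant and null. It suffices to show that $(\ell,\lambda,s)\mapsto\lambda T\ell+s\mathbf1$ is a submersion there. Indeed, the inverse image of a null set under a $C^1$ submersion is null. Within the open invariant set where this map is a submersion, $T^{-1}\mathcal N$ is then invariant and null. Deleting the empty clusters is a linear surjection, so we may take $\ell$ regular.

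Write $\ell^+=T\ell$ and use the inner product $\nabla^2A(\ell^+)$. By Lemma A.3, the range of $DT(\ell)$ is the orthogonal complement of $\{\ell,\mathbf1\}$. We thus need that no nonzero combination of $\ell$ and $\mathbf1$ be orthogonal to both $\ell^+$ and $\mathbf1$. Equivalently, we need $\operatorname{Cov}(\ell_J(Y),\ell_J^+(Y))\ne0$, where $J\sim\pi^+$ and, given $J$, $Y\sim N(\mu_J^+,\sigma_+^2I)$.

Put $v_j=s_j-\|\mu_j^+-\mu_j\|^2$. Conditioning on $J$ gives
$$
\operatorname{Cov}\big(\ell_J(Y),\ell_J^+(Y)\big)=\frac\beta2\Big[p\sigma_+^2+\operatorname{Cov}(v_J,\log\pi_J^+)\Big].
$$
Since $\operatorname{Var}(\log\pi_J^+)=O(1)$, it is enough to prove $\operatorname{Var}(v_J)=O(p^{3/2})$.

For $t=0$, write
$$
v_j=\rho+2\sigma_0^2\log\pi_j-\|\mu_j\|^2+2\mu_j'\mu_j^+-\|\mu_j^+\|^2 .
$$
The bound follows from the definition of $\Omega$ and from $E\|\mu_J^+\|^4=O(1)$, given by Lemma A.4.

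For $t\ge1$, Lemma A.4 gives $v_j\le\rho\le p+O(\sqrt p)$. Since $R_j\subset B_j$, the number $v_j$ is at least the mean of $\|x-\mu_j^+\|^2$ over $R_j$. Thus $v_j\ge0$ and $Ev_J\ge p\sigma_+^2\ge p-O(\sqrt p)$. Hence $\operatorname{Var}(v_J)\le(\rho-Ev_J)Ev_J=O(p^{3/2})$. $\square$

We call a regular fixed point *stable* if $\nabla^2G\le\nabla^2A$ there.

LEMMA A.6. *Almost surely on $\Omega$, the set of nonempty clusters is eventually constant and $\ell^t$ converges to a stable fixed point.*

PROOF. Here $p$ is fixed. The set of nonempty clusters decreases, so it is eventually equal to some $S$. From then on $s_j>0$, so (A.1) and Lemma A.4 bound the weights from below. By the same lemma, the iterates stay in a compact subset of $\mathcal E_S$ and the centers within a group stay apart. The cell masses are therefore continuous and positive at every limit point $\ell^*$, so $\ell^*$ is regular.

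Convexity of $G$, strong convexity of $A$ on compact convex sets and Lemma A.3 give constants $C_1,C_2>0$ with
$$
\Psi(\ell^{t+1})-\Psi(\ell^t)\ge C_1\|\ell^{t+1}-\ell^t\|^2,\qquad \|\nabla\Psi(\ell^t)\|\le C_2\|\ell^{t+1}-\ell^t\|. \tag{A.5}
$$

Convergence now follows by the standard argument of [1]. Near $\ell^*$, the integral in $G$ can be taken over a fixed cube, on which the integrand is globally subanalytic. A parametric integral of such a function is a polynomial in globally subanalytic functions and their logarithms [4, 5]. Thus $\Psi$ is definable near $\ell^*$ in the o-minimal structure $\mathbb R_{\rm an,exp}$. Kurdyka's inequality [14] then provides a continuous, concave, increasing $\zeta$ with $\zeta(0)=0$ such that
$$
\zeta'\big(\Psi(\ell^*)-\Psi(\ell)\big)\,\|\nabla\Psi(\ell)\|\ge1
$$
for $\ell$ near $\ell^*$ with $\Psi(\ell)<\Psi(\ell^*)$.

Put $e_t=\Psi(\ell^*)-\Psi(\ell^t)\downarrow0$. If some $e_t$ is zero, the sequence is constant from then on. Otherwise, while $\ell^t$ is near $\ell^*$, (A.5) gives
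$$
\|\ell^{t+1}-\ell^t\|\le(C_2/C_1)\big(\zeta(e_t)-\zeta(e_{t+1})\big).
$$
Summing from a time at which $\ell^t$ is very close to $\ell^*$ shows that the sequence remains near $\ell^*$ and converges to it. By continuity, $T\ell^*=\ell^*$.

It remains to exclude unstable limits, in the spirit of Lee et al. [15]. At an unstable regular fixed point, $DT=(\nabla^2A)^{-1}\nabla^2G$ is self-adjoint and nonnegative for the inner product $\nabla^2A$. Its largest eigenvalue exceeds one. Let $E$ be the corresponding eigenspace and $\mathcal U$ a small ball around the point.

Suppose that two orbits stay in $\mathcal U$ and that their initial difference is a nonzero vector of $E$. By continuity of $DT$, their differences $\xi$ remain in the cone $\|\xi_{E^\perp}\|\le\|\xi_E\|$, and $\|\xi_E\|$ grows geometrically. This is impossible. So the set $\mathcal N_0$ of points whose orbit stays in $\mathcal U$ meets each translate of $E$ at most once, and it is null.

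The invariant set generated by $\mathcal N_0$ meets $\mathcal U$ exactly in $\mathcal N_0$. It is covered by countably many sets $\lambda\mathcal U+s\mathbf1$, so it too is null. Countably many balls $\mathcal U$ cover the unstable regular fixed points, and Lemma A.5 completes the proof. $\square$

**A.3. Stable fixed points.** The next lemma is the core of Theorem 4.

LEMMA A.7. *For large $p$, a stable fixed point has exactly one cluster in each group, centered at $0$. It is unique up to the order of the clusters.*

PROOF. Consider any sequence of stable fixed points with $p\to\infty$. Fix a group $i$ and number its clusters so that the masses $q_j=\gamma(R_j)$ decrease. Put $q_2=0$ if there is only one cluster. Both $q_1$ and $q=\sum_jq_j$ are bounded below.

If $Z$ is chi-square with $d$ degrees of freedom and $d$ is large, integration of the derivative of its density and Hölder's inequality give
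$$
\chi_d'(s)=E\Big[\frac{d-2-Z}{2Z};\,Z\le s\Big]\le Cd^{-1/2}\chi_d(s)^{3/4}. \tag{A.6}
$$

*Step 1: Stability implies $q_2\to0$.* Rotate so that the centers lie in $\mathbb R^k\times\{0\}$, and take a unit vector $v$ in this subspace. Put
$$
e=\frac1q\sum_jq_jv'\mu_j,\qquad d_j=v'\mu_j-e,\qquad V=\sum_jq_jd_j^2 .
$$
By Lemma A.4, $e$ and $V$ are $O(1)$. We test stability on $\xi_j(x)=d_j-t(v'x-e)$, with $\xi=0$ in the other groups.

Let $n_j$ be the outer normal of $R_j$. On $F_{jl}$ we have $n_j=(\mu_l-\mu_j)/\|\mu_l-\mu_j\|$, and therefore
$$
\frac{(\xi_j-\xi_l)^2}{\|\nabla(\ell_j-\ell_l)\|}=-\sigma^2(d_j\,v'n_j+d_l\,v'n_l).
$$
The divergence theorem gives $\int_{\partial R_j}v'n_j\,\varphi=-q_jv'\mu_j$. Dropping the second term of (A.2), we obtain
$$
\nabla^2G(\xi,\xi)\ge w_i\sigma^2\Big(V+\sum_jd_j\int_{F_j}v'n_j\,\varphi\Big).
$$

Write $x=(y,z)$ with $y\in\mathbb R^k$. Then $R_j=\{y\in\Pi_j,\ \|z\|^2<s_j-\|y-\mu_j\|^2\}$ for a polyhedron $\Pi_j$. The coarea formula, (A.6) and Hölder's inequality give
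$$
\int_{F_j}v'n_j\,\varphi=\int_{\Pi_j}2v'(y-\mu_j)\,\chi_{p-k}'\big(s_j-\|y-\mu_j\|^2\big)\,d\gamma(y)=O\big(p^{-1/2}(1+\|\mu_j\|)q_j^{3/4}\big).
$$
By Lemma A.4, $(1+\|\mu_j\|)^2q_j^{3/4}=O(1)$. Thus $\nabla^2G(\xi,\xi)\ge w_i\sigma^2(V-O(p^{-1/2}))$.

On the other hand, with $t=V/(V+q\sigma^2)$,
$$
\nabla^2A(\xi,\xi)=w_i\big[(1-t)^2V+t^2q\sigma^2\big]=w_i\sigma^2\frac{Vq}{V+q\sigma^2}.
$$
Since $\sigma^2=1+O(p^{-1/2})$, stability gives $V^2=O(p^{-1/2})$. If $q_2>0$, take $v$ parallel to $\mu_1-\mu_2$. Then $V\ge q_2\|\mu_1-\mu_2\|^2/2\ge q_2q_1^2/8$. Hence $q_2\to0$.

*Step 2: The dominant cell.* Up to a null set, $B_1\setminus R_1$ lies in the other cells. By Hölder's inequality,
$$
\Big\|q_1\mu_1-\int_{B_1}x\,d\gamma\Big\|=O(q_2^{3/4}).
$$
Let $a=\|\mu_1\|=O(1)$ and $Y\sim N(0,1)$. By symmetry and (A.6),
$$
\Big\|\int_{B_1}x\,d\gamma\Big\|=\Big|E\,Y\big[\chi_{p-1}(s_1-(Y-a)^2)-\chi_{p-1}(s_1-Y^2)\big]\Big|=O(p^{-1/2}a).
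$$
Consequently,
$$
\|\mu_1\|=O(q_2^{3/4}). \tag{A.7}
$$

Also $s_1=\rho+O(1)$, and the density of $\|x\|^2$ is $O(p^{-1/2})$. So in every group, both $R_1$ and the retained set differ from $\{\|x\|^2<\rho\}$ by a set of mass $o(1)$. Let $\Phi$ be the standard normal distribution function and define $z$ by $\Phi(z)=\kappa/W$. The central limit theorem gives
$$
s_1=p+z\sqrt{2p}+o(\sqrt p),\qquad q_1=\chi_p(s_1)+o(1)\to\Phi(z).
$$
A set of mass $o(1)$ contributes $o(\sqrt p)$ to (A.4), and hence
$$
\beta-1=\sqrt{2/p}\;\frac{\Phi'(z)}{\Phi(z)}+o(p^{-1/2}).
$$

Consider $\psi(s)=\log\chi_p(s)-(\beta-1)s/2$, which is concave because the chi-square density is log-concave. Up to an additive constant, $\psi(p+x\sqrt{2p})$ converges locally uniformly to $\log\Phi(x)-x\Phi'(z)/\Phi(z)$. The only maximum of this limit is at $x=z$. By concavity,
$$
\sup\psi\le\psi(s_1)+o(1),\qquad\text{and}\qquad \psi(s)\ge\psi(s_1)-o(1)\ \Longrightarrow\ \chi_p(s)\to\Phi(z). \tag{A.8}
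$$

*Step 3: There is no second cell.* Suppose that $q_2>0$ along a subsequence. Put $\lambda=\log(q_1/q_2)$, so that $s_2=s_1-2\sigma^2\lambda$. The point $\mu_2$ belongs to the convex cell $R_2$. Let $u$ be its distance from the hyperplane $\{\ell_1=\ell_2\}$. By (A.7) and Lemma A.4, $\|\mu_1\|(1+\|\mu_2\|)\to0$. Therefore
$$
u\|\mu_2-\mu_1\|=\sigma^2(\ell_2-\ell_1)(\mu_2)=\tfrac12\|\mu_2\|^2-\sigma^2\lambda+o(1). \tag{A.9}
$$

The set $R_2-\mu_2$ lies in the centered ball of squared radius $s_2$. It also lies in a half-space whose boundary is at distance $u$ from the origin. Let $\omega$ be the conditional $\gamma$-probability of the half-space given the ball. Then
$$
\omega\le\tfrac12+u/\chi_p(s_2), \tag{A.10}
$$
and (A.3) gives $q_2e^{\|\mu_2\|^2/2}\le\omega\chi_p(s_2)$.

Take logarithms in the last inequality and use $\log q_1=\log\chi_p(s_1)+o(1)$. Since $(\beta-1)(s_1-s_2)/2=(1-\sigma^2)\lambda$, relation (A.9) yields
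$$
u\|\mu_2-\mu_1\|+\log(1/\omega)+\big[\psi(s_1)-\psi(s_2)\big]\le o(1).
$$
By (A.8), each of the three terms is at least $-o(1)$, so each tends to zero. As $\|\mu_2-\mu_1\|\ge q_1/2$, we get $u\to0$, $\omega\to1$ and $\chi_p(s_2)\to\Phi(z)>0$. This contradicts (A.10). For large $p$ each group therefore has one cluster, and its center is $0$ by (A.7).

*Step 4: Uniqueness.* Index the clusters by their groups. The fixed-point equations are
$$
s_i=\rho+2\sigma^2\log\frac{w_i\chi_p(s_i)}{\kappa},\qquad \sum_iw_i\chi_p(s_i)=\kappa,\qquad \kappa\sigma^2=\sum_iw_i\chi_{p+2}(s_i),
$$
and the numbers $\chi_p(s_i)$ are bounded below. Let $\Delta$ denote differences between two solutions, and put $a=\max_i|\Delta s_i|$. By (A.6), the third equation gives $\Delta\sigma^2=O(p^{-1/2}a)$. The first then gives $\Delta s_i=\Delta\rho+O(p^{-1/2}a)$. The second gives $\min_i\Delta s_i\le0\le\max_i\Delta s_i$. Hence $a=O(p^{-1/2}a)$, and $a=0$ for large $p$. $\square$

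**A.4. Return to finite separation.** Fix $p$ so large that all the preceding statements hold, and let $\theta^*$ be the stable fixed point.

It is the only maximizer of $L_\infty$, apart from the order of the clusters and the centers of the empty ones. To see this, note that a step cannot improve a maximizer. For a given partition, the optimal weights, variance and centers of nonempty cells are unique. A maximizer therefore gives no weight to a cluster left empty by the step, and it is a regular fixed point. It maximizes $\Psi$, so it is stable.

LEMMA A.8. *Let $T_N$ be the concentration step for $P_N$. If $\theta_N\to\theta$, every group has a cluster in $\theta$, and $\theta$ is generic, then $T_N\theta_N\to T\theta$. A cluster of weight zero in $\theta$ has weight zero in $T_N\theta_N$ for all large $N$.*

PROOF. As in Lemma A.1(ii), $P_N(\log D_N>r)\to P_\infty(\log D>r)$ for every $r$. The limit threshold is unique and finite, so the thresholds converge. If $\pi_j^N\to0$, then $\log D_j$ is eventually below the threshold everywhere. This proves the second assertion.

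All cells have uniformly bounded diameter, so their $H_N$-masses tend to zero. The limit cells have null boundaries, and ties on the retained set have measure zero. Weak convergence gives convergence of the cell masses, and of the means and variances of the cells with positive limit mass. The other cells contribute $o(1)$ to the pooled variance. $\square$

PROOF OF THEOREM 4. Suppose that the conclusion fails for this $p$ and some $\delta$. Then there are $P_N$ satisfying (SG$_{1/N}$) such that, with probability greater than $b_k+\eta$, some iterate $\theta_N^t$ with $t\ge N$ violates one of (i)–(iii).

Draw each starting center by first choosing a term in the decomposition of $P_N$. The $H_N$-mass within any fixed distance of the points $\nu_i^N$ tends to zero. By Skorohod's representation, we may therefore assume that $\theta_N^0$ converges almost surely to the limit start $\theta^0$.

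Fix an outcome in $\Omega$ outside the exceptional null sets. By Lemmas A.5–A.7, the iterates $\theta^t$ are generic, converge to $\theta^*$, and have exactly $g$ nonzero weights from some time $t_1$ on. By Lemma A.8, $\theta_N^t\to\theta^t$ for each $t$. By the same lemma, for large $N$ the iterate $\theta_N^{t_1+1}$, and hence every later one, has at most $g$ nonzero weights.

Let $t_N\ge N$ be arbitrary. Since the steps never decrease the criterion,
$$
\liminf_NL(\theta_N^{t_N},P_N)\ge\sup_tL_\infty(\theta^t)=L_\infty(\theta^*)=\lim_N\sup_{\Theta_1}L(\cdot,P_N).
$$
By Lemma A.1, every subsequence of $(\theta_N^{t_N})$ has a further subsequence converging to a maximizer of $L_\infty$, that is, to $\theta^*$ up to order. Thus, for all large $N$, properties (i)–(iii) hold at every $t\ge N$. By Fatou's lemma, the upper limit of the failure probabilities is at most $1-\Pr(\Omega)\le b_k+\eta/2$. This is a contradiction. $\square$
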